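# A Sharp Threshold for Agnostic Reinforcement Learning under Exogenous Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Krishnamurthy, Li and Sekhari showed that in a Block MDP, the best policy in an arbitrary class can be learned from polynomially many *hybrid resets*, meaning a local simulator together with an exploratory reset distribution. A Block MDP draws its observation noise afresh at every step. We study Exogenous Block MDPs, where the noise is a Markov chain on an arbitrarily large space. Let $S$ be the number of controllable states, $A$ the number of actions, and $\lambda$ the maximal correlation between consecutive noise states. We show that:

1. If $S\lambda^2\ge 2$, with $S\ge4$ even and $A\ge S$, every learner needs a number of samples exponential in the horizon. This holds even when the latent dynamics are known and the noise mixes exactly in two steps.
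2. If $S\lambda^2<2$ or $A\lambda^2<1$, polynomially many samples suffice, whatever the size of the noise space. For $A=S$, the degree of the polynomial diverges at the threshold, and we determine its rate up to a constant factor.
3. Above the threshold, the learner pays only polynomially for the number of slow modes of the noise. In particular, $q$ independent noise sources with any fixed correlation below one cost $\mathrm{poly}(q)$ samples.

The algorithm builds no model of the environment. It uses rollouts of randomly chosen policies to cancel the long-range part of each value function, and then certifies the result through its Bellman residual.

## 1 Introduction

In agnostic policy learning, the learner must compete with the best policy in a class $\Pi$. It has no value class or decoder class, and $\Pi$ need not contain an optimal policy. Krishnamurthy, Li and Sekhari [KLS25] showed that the difficulty of this problem depends on how the environment can be accessed. In Block MDPs, neither a simulator nor an exploratory reset distribution suffices alone, but the two together do.

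Their positive result needs the irrelevant part of the observation to be independent across time. Backgrounds, lighting and passing traffic do not behave this way. The standard model for such distractors is the Exogenous Block MDP (Ex-BMDP) [EMK+22]. For value-based learning, a local simulator makes Ex-BMDPs tractable under arbitrary noise [MFR24]. One might therefore expect hybrid resets to do the same for policy learning, at least when the noise mixes quickly.

We find a phase transition instead. Correlations with the noise decay by a factor $\lambda$ per step. A policy that reacts to the noise can amplify them by a factor $\sqrt{S/2}$ per step. Learning is tractable exactly when the decay wins. Table 1 summarizes our contributions.

1. We prove an exponential lower bound that holds at the threshold itself, against randomized and improper learners (Theorem 1). It also gives a negative answer to the question in [Li25] of whether bounded concentrability suffices for hybrid resets.
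2. We give an algorithm, Cancel-and-Certify, that is sample-efficient everywhere below the threshold (Theorem 2). It needs only ordinary concentrability.
3. The algorithm extends to all MDPs whose transitions have few singular values above a constant level (Theorem 3). Special cases are low-rank MDPs and Block MDPs under ordinary concentrability, both left open in [KLS25].

| Noise | Sample complexity | Source |
|---|---|---|
| Independent across time, with pushforward concentrability | polynomial | [KLS25] |
| $\lambda^2\min\{S/2,A\}<1$ | polynomial | Theorem 2 |
| $S\lambda^2\ge2$, with $S$ even and $4\le S\le A$ | $\Omega((S/2)^{H-1})$ | Theorem 1 |
| $q$ independent sources, each with correlation at most $\rho<1$ | polynomial, including in $q$ | Corollary 2 |

*Table 1. Agnostic policy learning with hybrid resets. Degrees may depend on $S$, $A$, $\lambda$ and $\rho$.*

**Paper Outline.** Section 2 gives the setting and Section 3 states the results. Section 4 describes the hard instances. Section 5 introduces our method in Block MDPs, and Section 6 presents the full algorithm. Section 7 lists open problems. The appendices contain related work and the proofs.

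## 2 Preliminaries

### 2.1 Markov Decision Process

An MDP has finite layers $\mathcal X_1,\dots,\mathcal X_H$ of unrestricted size, $A\ge2$ actions, and an initial distribution $d_1$. Rewards are nonnegative and sum to at most one along every partial trajectory. The class $\Pi$ is a finite set of Markov policies, possibly stochastic.

We write $V_h^\pi$ for the value function, $V^\pi=\mathbb E_{d_1}V_1^\pi$ for the value, and $d_h^\pi$ for the law of $x_h$. Let $P_h^af(x)=\mathbb E[f(x_{h+1})\mid x_h=x,a_h=a]$. Define $P_h^\pi$ and the mean reward $r_h^\pi$ by averaging over $a\sim\pi(x)$. For a scalar or vector function $F$, put $\|F\|_\nu^2=\mathbb E_{x\sim\nu}\|F(x)\|_2^2$.

**Exogenous Block MDPs.** The latent state is a pair $(s_h,\xi_h)$. The endogenous state $s_h$ takes $S\ge2$ values, and the noise $\xi_h$ lies in an arbitrary finite set. The two start independently and move independently:
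$$s_{h+1}\sim P_{\rm end}(\cdot\mid s_h,a_h),\qquad \xi_{h+1}\sim T_h(\cdot\mid\xi_h).$$
The learner observes $x_h\sim\psi(s_h,\xi_h)$, where distinct latent states have disjoint emission supports. Policies are functions of $x_h$, so they may react to the noise. The law $\gamma_h$ of $\xi_h$ does not depend on the policy.

**Definition 1 (Noise Correlation).** Let $T_hg(\xi)=\mathbb E[g(\xi_{h+1})\mid\xi_h=\xi]$. For $D\ge1$, let $\lambda_D$ be the least number such that, for every $h$,
$$\|T_hg\|_{\gamma_h}\le\lambda_D\|g\|_{\gamma_{h+1}}$$
for all $g$ in some subspace of codimension at most $D$.

Thus $\lambda_D$ bounds the $(D+1)$-th singular value of $T_h$. For $D=1$ the best subspace is the mean-zero functions, and $\lambda_1$ is the maximal correlation between consecutive noise states. Block MDPs are the case $\lambda_1=0$.

### 2.2 Interaction Model and Sample Complexity

Under **hybrid resets**, a sample is one partial trajectory. It may start from $d_1$, from a reset distribution $\mu_h$, or from any observation seen earlier. The goal is to find $\widehat\pi$ with $V^{\widehat\pi}\ge\max_{\pi\in\Pi}V^\pi-\varepsilon$, with probability at least $1-\delta$, where $\varepsilon,\delta\in(0,1)$.

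The reset has **concentrability** $C$ if $d_h^\pi\le C\mu_h$ for all $\pi\in\Pi$ and all $h$.

In an Ex-BMDP, we call the reset **natural** if $\mu_h$ emits from a latent distribution whose noise marginal is $\gamma_h$. This is the counterpart of the factorization assumption in [KLS25]. Every reset generated by running a mixture of policies is natural.

### 2.3 The Guarantee for Block MDPs

Theorem 4 of [KLS25] learns Block MDPs from $\mathrm{poly}(C_{\rm push},S,A,H,\varepsilon^{-1},\log|\Pi|,\log\delta^{-1})$ hybrid resets. Here $C_{\rm push}=\sup P(x'\mid x,a)/\mu_h(x')$ is the pushforward concentrability.

That proof uses two facts. First, observations of the same latent state have identical $Q$-values, so test rollouts can sort them into few clusters. Second, every transition can be imitated by reweighting a small sample from $\mu$.

Both facts can fail for arbitrarily small positive correlation. Each policy's $Q$-function can depend on a different feature of the noise. Also, $C_{\rm push}$ can be exponential in $|\Pi|$ for every choice of $\mu$ (Section 4).

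## 3 Technical Overview of Results

### 3.1 Question 1: Do hybrid resets overcome correlated noise?

#### ▶ Result 1: Impossibility, Even for Noise That Mixes in Two Steps

**Theorem 1.** *Let $S\ge4$ be even, $A\ge S$, $\lambda\in(0,1]$ and $1\le k<H$. Put $\sigma=\min\{1,\lambda\sqrt{S/2}\}$. There are a class $\Pi$ of size $S^{5k}$ and a family of Ex-BMDPs with $S$ endogenous states, $\lambda_1\le\lambda$, and natural resets of concentrability $S$, with the following property. Every algorithm that uses at most $\frac18(S/2)^k-1$ hybrid resets has*
$$\max_{\pi\in\Pi}V^\pi-\mathbb E\,V^{\widehat\pi}\ge\sigma^k/4$$
*on some member of the family. The algorithm may be randomized, and $\widehat\pi$ may be any history-dependent policy.*

The members of the family differ only in their emissions. The endogenous transitions are deterministic, the rewards ignore the noise, and $\xi_{h+2}$ is independent of $\xi_h$.

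### 3.2 Question 2: How much correlation can be tolerated?

#### ▶ Result 2: Learning Everywhere below the Threshold

**Theorem 2.** *Consider an Ex-BMDP with a natural reset of concentrability $C$. Suppose that $\lambda_D\sqrt{\min\{S/2,A\}}\le\sigma$ for some $D\ge1$ and $\sigma\in(0,1)$. Put*
$$k=\min\Big\{H,\ \Big\lceil\frac{\log(56H^2\sqrt{CS}/\varepsilon)}{\log(1/\sigma)}\Big\rceil\Big\}.$$
*With probability at least $1-\delta$, Algorithm 1 estimates $V^\pi$ within $\varepsilon$ for every $\pi\in\Pi$, using*
$$A^{9k}\cdot\mathrm{poly}(C,S,D,A,H,\varepsilon^{-1},\log|\Pi|,\log\delta^{-1})$$
*hybrid resets. The policy with the largest estimate is then $2\varepsilon$-optimal.*

The displayed polynomial has absolute degree. The factor $A^{9k}$ is polynomial with degree $O(1+\log A/\log(1/\sigma))$. Taking $D=1$ and combining the two theorems locates the threshold.

**Corollary 1.** *Fix an even $S\ge4$, $A\ge S$ and $\lambda\in(0,1]$. Ex-BMDPs with $\lambda_1\le\lambda$ and natural resets can be learned from $\mathrm{poly}(C,H,\varepsilon^{-1},\log|\Pi|,\log\delta^{-1})$ hybrid resets if and only if*
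$$S\lambda^2<2.$$
*If $A=S$ and $\sigma=\lambda\sqrt{S/2}<1$, the best exponent of $1/\varepsilon$ lies between*
$$\frac{\log(S/2)}{\log(1/\sigma)}\qquad\text{and}\qquad\frac{9\log S}{\log(1/\sigma)}+O(1).$$

For general $S,A\ge4$, apply Theorem 1 with the largest even number not exceeding $\min\{S,A\}$. The critical value of $\lambda^2$ is then $\Theta(1/\min\{S,A\})$.

#### ▶ Result 3: Paying Only for Slow Modes

The parameter $D$ lets Theorem 2 cover noise that changes slowly.

**Corollary 2.** *Suppose the noise consists of $q$ independent chains, each with at most $Z$ states and maximal correlation at most $\rho\in(0,1)$. Given a natural reset of concentrability $C$, the guarantee of Theorem 2 holds with*
$$(qZ)^{O(\log A/\log(1/\rho))}\cdot\mathrm{poly}(C,S,A,H,\varepsilon^{-1},\log|\Pi|,\log\delta^{-1})$$
*samples.*

In comparison, treating such noise as part of a Block MDP would create up to $SZ^q$ latent states. The same principle applies without any exogenous structure.

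**Theorem 3.** *Consider any MDP with a reset of concentrability $C$, and let $\sigma\in(0,1)$. Suppose that, for every $h$,*
$$\sum_a\|P_h^af\|_{\mu_h}^2\le\sigma^2\|f\|_{\mu_{h+1}}^2$$
*for all $f$ in a subspace of codimension at most $d$. Then the guarantee of Theorem 2 holds with $A^{9k}\,\mathrm{poly}(C,d,A,H,\varepsilon^{-1},\log|\Pi|,\log\delta^{-1})$ samples, where*
$$k=\min\big\{H,\lceil\log(28H\sqrt C/\varepsilon)/\log(1/\sigma)\rceil\big\}.$$

A *constant* spectral distance from rank $d$ therefore allows arbitrarily accurate learning. If the transitions have rank exactly $d$, their kernel is a valid subspace for every $\sigma$, and we may take $k=1$.

## 4 Main Ideas for the Lower Bound

In the hard instance, each policy carries one bit through time, encrypted by a one-time pad that it reads from the noise. Only one policy's bit is useful. A pad survives a step only along the action chosen by its policy, so a trajectory decrypts the bits of very few policies.

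**Endogenous Dynamics.** Let $J=S/2$. The state $(j,b)\in[J]\times\{0,1\}$ starts uniform. The action $(j',c)\in[J]\times\{0,1\}$ leads to $(j',b\oplus c)$. Any further actions duplicate one of these. The only reward is $b\oplus c$, paid at layer $k+1$.

**Noise.** There are $q=S^{5k}$ independent chains. Chain $i$ holds a table $u_i\in\{0,1\}^J$, a pointer $p_i\in[J]$ and a bit $v_i$, all initially uniform. To take a step, it draws a uniform triple $(u_i',p_i',v_i')$ and tosses a coin with success probability $\sigma$. On success, it overwrites the entry $u_i'(p_i)$ with $v_i$.

The noise also contains a nonce, drawn afresh at each step from $[R]$, where $R=\lceil100HJ^{2k}\sigma^{-k}\rceil$.

**Observations and Policies.** Put $z_i=u_i(j)$ and
$$y_i=\begin{cases}z_i\oplus v_i,&h\le k,\\ z_i,&h=k+1.\end{cases}$$
The observation shows the layer, the *labels* $(p_i,y_i)_{i\le q}$, and a *tag* $\iota_h(s,\xi)$. Here $\iota_h$ is an unknown numbering of the latent states. After layer $k+1$, the labels are replaced by constants. Policy $\pi_i$ plays its label $(p_i,y_i)$, and $\Pi=\{\pi_1,\dots,\pi_q\}$.

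Call this MDP $M_{0,\iota}$. The instance $M_{i,\iota}$ makes a single change: at layer 1 it uses $z_i=b\oplus1$. The reset $\mu_h$ emits from a uniform latent state.

**Why the Threshold Is $2/S$.** Under $\pi_i$, the bit $b\oplus z_i$ is preserved whenever the coin succeeds. The new noise state does not record which of its $J$ entries was overwritten, so its squared correlation with the old state is only $\sigma^2/J$. The bit can therefore be carried without loss at $\lambda^2=1/J=2/S$.

For every $\xi'$, there is a predecessor $\xi$ with $T_h(\xi'\mid\xi)=(1+\sigma)^q\gamma_{h+1}(\xi')$: take $v_i=u_i'(p_i)$ for all $i$. Summing over $\xi'$ shows that every reset has $C_{\rm push}\ge(1+\sigma)^q$, including below the threshold.

## 5 Warmup: Cancellation in Block MDPs

Take $N\gg S$ policies in a Block MDP, and fix a layer $h+1$. Form the $N\times S$ matrix with entries $\mathbb E_{x\sim\psi(s)}V_{h+1}^{\pi_i}(x)$. Let $W$ be the projection onto the orthogonal complement of its column space. Then, for every $i$ and $a$,
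$$\sum_jW_{ij}\,P_h^aV_{h+1}^{\pi_j}=0.$$
Since $\operatorname{tr}(I-W)\le S$, most diagonal entries of $W$ are close to one. For most $i$, the continuation value of $\pi_i$ is thus nearly a linear combination of the others. Rollouts of the other policies supply a value class for $\pi_i$, and no decoding is needed.

With correlated noise, the same projection leaves a remainder. One backward step shrinks this remainder by $\lambda_1$. The policies then choose among successor states, which enlarges it by at most $\sqrt{\min\{S/2,A\}}$ and creates a new part that depends only on $s$.

We cancel the new part with another projection and repeat. Projections never increase norms, so below the threshold the remainder decays geometrically.

## 6 Cancel-and-Certify: Algorithm and Main Results

### 6.1 Fading Memory

Fix policies $\pi_1,\dots,\pi_N$. For an $\mathbb R^N$-valued function $F$, define $(\mathbf P_hF)_i=P_h^{\pi_i}F_i$. Each coordinate is an average over actions, so
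$$\|\mathbf P_hF(x)\|_2^2\le\sum_a\|P_h^aF(x)\|_2^2\le A\sup_{x'}\|F(x')\|_2^2.\tag{1}$$

**Definition 2 (Fading Memory).** An MDP with reset $\mu$ has *$(d,k,\eta)$-fading memory* if there are subspaces $\mathcal N_h$ of real functions on $\mathcal X_h$, each of codimension at most $d$, with the following property. Take any $N$ policies, any layer $t$ and any $F_t:\mathcal X_t\to[0,1]^N$. Define recursively
$$W_l=\text{the orthogonal projection onto }\{w\in\mathbb R^N:\langle w,F_l\rangle\in\mathcal N_l\},\qquad F_{l-1}=\mathbf P_{l-1}W_lF_l.\tag{2}$$
Then $\|F_h\|_{\mu_h}^2\le\eta^2N$ for every $h\le t-k$.

By construction, $I-W_l$ has rank at most $d$, and every coordinate of $W_lF_l$ lies in $\mathcal N_l$. The learner does not know the subspaces.

**Theorem 4.** *Suppose the reset has concentrability $C$, and $(d,k,\eta)$-fading memory holds with $d\ge1$, $1\le k\le H$ and $\eta\le\varepsilon/(28H\sqrt C)$. With probability at least $1-\delta$, Algorithm 1 estimates every $V^\pi$ within $\varepsilon$. It uses $A^{9k}\,\mathrm{poly}(C,d,A,H,\varepsilon^{-1},\log|\Pi|,\log\delta^{-1})$ hybrid resets.*

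### 6.2 A Value Class Made of Rollouts

Fix *test policies* $\pi_2,\dots,\pi_N$ and a *candidate* $\pi_1=\pi$. Let $U_t=(0,V_t^{\pi_2},\dots,V_t^{\pi_N})$. Let $g_h^\pi(x)$ be the expected reward of $\pi$ over the $k$ steps starting at $x\in\mathcal X_h$.

A parameter $\theta$ is a collection of $N\times N$ matrices $W_{h,l}$ of operator norm at most one, indexed by $h\le H-k$ and $h\le l\le h+k$. Define
$$\mathcal T_h=W_{h,h}\mathbf P_hW_{h,h+1}\cdots\mathbf P_{h+k-1}W_{h,h+k},\qquad f_h=g_h^\pi-(\mathcal T_hU_{h+k})_1.$$
For $h>H-k$, set $f_h=V_h^\pi$, with $f_{H+1}=0$. The function $f_h$ involves the candidate for at most $k$ steps. Its loss and predicted value are
$$L(\pi,\theta)=\sum_{h=1}^H\|f_h-r_h^\pi-P_h^\pi f_{h+1}\|_{\mu_h}^2,\qquad v(\pi,\theta)=\mathbb E_{d_1}f_1.$$

### 6.3 Probes

A *probe* from $x_h$ plays uniform actions for $k$ steps, or until the episode ends. If it reaches $x_{h+k}$, it rolls out each test policy once from that observation. The returns form a vector $\widehat U=(0,Y_2,\dots,Y_N)$. A probe costs at most $N$ samples and does not depend on $(\pi,\theta)$.

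Along the probe, put $\Gamma_l=A\operatorname{diag}(\pi_i(a_l\mid x_l))_{i\le N}$ and
$$\widehat f_h=\sum_{l=h}^{\min\{h+k-1,H\}}r_l\,(\Gamma_h\cdots\Gamma_l)_{11}-\big(W_{h,h}\Gamma_hW_{h,h+1}\cdots\Gamma_{h+k-1}W_{h,h+k}\widehat U\big)_1.$$
The second term is omitted when $h>H-k$, and $\widehat f_{H+1}=0$. Since $\mathbb E[\Gamma_lF(x_{l+1})\mid x_l]=\mathbf P_lF(x_l)$, the estimate $\widehat f_h$ is unbiased for $f_h(x_h)$.

To estimate the residual at $x\in\mathcal X_h$, first probe from $x$. Then return to $x$, play a uniform action $a$, observe $(r,x')$, and probe from $x'$. Set
$$\zeta=\widehat f_h(x)-A\pi(a\mid x)\big(r+\widehat f_{h+1}(x')\big).$$
Take two independent copies $\zeta,\zeta'$ from the same $x\sim\mu_h$. Their product is unbiased for the $h$-th term of $L$.

**Algorithm 1 (Cancel-and-Certify).** Set
$$\tau=\frac{\varepsilon^2}{12CH},\qquad N=\Big\lceil\frac{64HA^k(k+1)^2d}{\tau}\Big\rceil,\qquad E=\Big\lceil\log_4\frac{2|\Pi|}{\delta}\Big\rceil,$$
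and take $n$ from Lemma 5. Initially all policies are *active*. Repeat the following for $E$ epochs, or until no policy is active.

1. Draw $\pi_2,\dots,\pi_N$ independently and uniformly from the active policies.
2. For each $h$, average $n$ independent products $\zeta\zeta'$. Sum over $h$ to obtain $\widehat L(\pi,\theta)$.
3. Average $\widehat f_1$ over $n$ independent probes from $d_1$ to obtain $\widehat v(\pi,\theta)$.
4. For each active $\pi$, look for $\theta$ with $\widehat L(\pi,\theta)\le2\tau$. If one exists, record $\widehat V^\pi=\widehat v(\pi,\theta)$ and deactivate $\pi$.

Step 4 fits all layers jointly, so errors add across the horizon instead of multiplying. A small residual always certifies the estimate. Fading memory is needed only to show that most active policies get certified in each epoch.

## 7 Discussion

With hybrid resets, the cost of exogenous noise is governed by its one-step correlation, measured against the number of choices available to a policy. Fast mixing alone gives no guarantee. Some questions remain open.

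- *The constant when actions are few.* For even $A\ge4$ and $S\gg A$, our results place the critical value of $A\lambda^2$ in $[1,2]$. We do not know it exactly.
- *Rates and computation.* We have not optimized the exponents, and Algorithm 1 is not computationally efficient. It enumerates $\Pi$ and solves a nonconvex problem for each policy.

## A Additional Related Works

**Policy Learning.** The classical algorithms for reset distributions [KL02, BKSN03] rely on policy completeness. Online agnostic learning is studied in [SDM+21, JLR+23], and in rank-$d$ MDPs its cost is exponential in $d$. Li [Li26] shows that with a reset distribution alone, even realizable classes can need $\exp(\Omega(H))$ samples, or $\exp(\Theta(\sqrt H))$ under pushforward concentrability. The hard instances in [KLS25, Li26] are Block MDPs with few latent states, so hybrid resets solve them.

**Exogenous Noise.** The algorithms of [EMK+22, LSZ24, MFR24] assume realizable classes of classifiers or value functions. The weak correlation condition in [MFR24] is a pointwise bound on a density ratio, used to obtain computational efficiency. That ratio can be arbitrarily large below our threshold.

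**Techniques.** Several ingredients are borrowed.

- Describing a state by test rollouts follows [KLS25] and predictive state representations [LSS01].
- Estimating squared Bellman residuals by double sampling follows [Bai95, MFR24].
- Importance weighting of uniform actions goes back to [KMN99], and is used over blocks of layers in [Li26].
- Eliminating a constant fraction of candidates by a symmetry argument follows [Cla95, KLMZ17].
- Hiding latent states behind random names is standard in [SDM+21, JLR+23, KLS25].

The condition $A\lambda^2<1$ has the form of the Kesten–Stigum bound [KS66] and comes from a similar second-moment calculation. The repeated cancellation (2), its leave-one-out analysis, and the one-time-pad construction are new, to our knowledge.

## B Proof of the Lower Bound

### B.1 Preliminaries

We use a standard tensorization fact. The case $m=0$ is due to [Wit75].

**Lemma 1.** *Suppose the noise consists of $q$ independent chains, each with at most $Z$ states and maximal correlation at most $\rho$. Then $\lambda_D\le\rho^{m+1}$ for $D=(qZ)^m$ and every integer $m\ge0$.*

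*Proof.* For each chain, split functions into constants and mean-zero functions. The transition operator preserves this splitting and has norm at most $\rho$ on the second part.

Taking tensor products gives orthogonal components indexed by sets $B\subseteq[q]$. The operator $T_h$ maps component $B$ to component $B$ with norm at most $\rho^{|B|}$. The components with $|B|\le m$ have total dimension at most $\sum_{i\le m}\binom qi(Z-1)^i\le(qZ)^m$. ∎

### B.2 Properties of the Construction

The uniform law is stationary for the noise. The next noise state depends only on the pairs $(p_i,v_i)$, which are fresh. Hence $\xi_{h+2}$ is independent of $\xi_h$.

Let $g$ be a mean-zero function of one chain, and put $c_j=\mathbb E[g\cdot(-1)^{u(j)}]$. Then $Tg=\sigma(-1)^vc_p$. By Bessel's inequality,
$$\|Tg\|^2=\frac{\sigma^2}{J}\sum_jc_j^2\le\frac{\sigma^2}{J}\|g\|^2\le\lambda^2\|g\|^2.$$
The nonce has correlation zero, so Lemma 1 gives $\lambda_1\le\lambda$.

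The reset is natural. Any policy visits $(s,\xi)$ with probability at most $\gamma_h(\xi)$, while the reset gives it probability $\gamma_h(\xi)/S$. So the concentrability is at most $S$.

Now run $\pi_i$ in $M_{i,\iota}$. The bit $b\oplus z_i$ starts at one. A step gives $b'=b\oplus z_i\oplus v_i$. If the coin succeeds, then $z_i'=v_i$ and the bit is preserved. Otherwise it becomes a fresh uniform bit. The reward is its final value, so
$$V^{\pi_i}=\tfrac12+\tfrac12\sigma^k.\tag{3}$$

### B.3 Proof of Theorem 1

Draw $i$ and $\iota$ uniformly. Suppose the algorithm uses $n$ samples, where $n+1\le J^k/8$. Append one *evaluation episode*, which runs $\widehat\pi$ from the start. Its expected reward is $\mathbb E V^{\widehat\pi}$.

**Reduction to a Forest.** Playing uniform actions in $[J]\times\{0,1\}$ from the start produces exactly $\mu_h$. We may therefore simulate every draw from $\mu$ in this way. The interaction then grows a forest, with one node for each sampled state and roots at layer 1. Each layer has at most $n+1$ nodes.

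Consider an idealized experiment in which every new node receives a uniform unused tag. Sampling $\iota$ lazily couples it with the real experiment until a nonce repeats within a layer. This has probability at most $H(n+1)^2/R\le\sigma^k/100$.

In the idealized experiment, the tags are independent of all other randomness, so we treat them as the algorithm's own coins. Write $\mathbb P_i$ for its law with special index $i$, and $\mathbb P_0$ for its law with no special index.

An edge *follows* $i$ if the first coordinate of its action equals the parent's pointer $p_i$. It is *live* for $i$ if, in addition, the coin of chain $i$ succeeds. Across a live edge, the child's $z_i$ equals the parent's $v_i$. Across any other edge, it is a fresh uniform bit.

For a node $o$, let $I(o)$ be the set of indices followed by every edge from the root to $o$. Let $\mathcal R_i$ be the event that $i\in I(o)$ for some node $o$ at layer $k+1$.

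**Lemma 2.** *We have $\mathbb P_i(\mathcal R_i)=\mathbb P_0(\mathcal R_i)$. Under $\mathbb P_i$, the evaluation episode has expected reward at most $\frac12+\frac12\sigma^k\,\mathbb P_0(\mathcal R_i)$.*

*Proof.* Generate the variables under $\mathbb P_0$. At each root, put $\Delta=z_i\oplus b\oplus1$. Add $\Delta$ modulo two to both $z_i$ and $v_i$, at the root and at every descendant joined to it by edges live for $i$.

Consider the nodes in order of creation. Each modified $v_i$ is still uniform given the past. Live edges still copy $v_i$ to $z_i$, and other edges still produce fresh bits. Each root now has $z_i=b\oplus1$. The modified variables therefore follow the rules of $\mathbb P_i$.

The modification changes no reward. It also changes no label at layers up to $k$, because $\Delta$ cancels in $z_i\oplus v_i$. A label can change only at a node of layer $k+1$ reached by a live path, and such a node has $i\in I(o)$. Since $I(o)$ is determined before the label of $o$ is shown, the two runs agree up to the moment $\mathcal R_i$ occurs. This proves the first claim.

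For the second claim, fix $\widehat\pi$ and apply the same coupling to the evaluation episode alone. Under $\mathbb P_0$, its labels and actions are independent of the initial bit $b$. The mean reward is therefore $1/2$.

Along one path, each label at layers up to $k$ is masked by a fresh bit. These labels, and hence the first $k$ actions, are independent of $\Delta$ and of the coins. Let $\alpha$ be the probability that all $k$ actions follow $i$.

The two episodes differ only if those actions follow $i$, all $k$ coins succeed, and $\Delta=1$. This has probability $\alpha\sigma^k/2$. Averaging over $\widehat\pi$ and using $\mathbb E_i\alpha\le\mathbb P_i(\mathcal R_i)$ completes the proof. ∎

**Lemma 3.** *We have $\frac1q\sum_i\mathbb P_0(\mathcal R_i)\le(e+1)/8$.*

*Proof.* Put $q_h=q\big((1+1/k)/J\big)^{h-1}$. Call a node $o$ at layer $h\le k$ *bad* if $|I(o)|\le q_h$ and more than $q_{h+1}$ indices in $I(o)$ share a pointer.

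The pointers at $o$ are independent and uniform, and they are drawn after $I(o)$ is determined. When $|I(o)|\le q_h$, each pointer value has expected count at most $q_h/J$, and $q_h/J\ge qJ^{-k}$. The multiplicative Chernoff bound and a union bound show that a bad node exists with probability at most
$$k(n+1)J\exp\Big(-\frac{qJ^{-k}}{3k^2}\Big)\le S^{3k}\exp(-S^{3k})\le\frac18.$$
Here we used $q=S^{5k}$ and $3k^2\le S^k$.

If no node is bad, induction gives $|I(o)|\le q_{k+1}\le eqJ^{-k}$ at layer $k+1$. The union of these sets then has size at most $(n+1)eqJ^{-k}\le eq/8$. ∎

By (3) and the two lemmas, the suboptimality averaged over $(i,\iota)$ is at least
$$\frac{\sigma^k}{2}\Big(1-\frac{e+1}{8}\Big)-\frac{\sigma^k}{100}>\frac{\sigma^k}{4}.$$
Some instance attains this average. ∎

## C Proof of the Main Upper Bound

### C.1 Analysis of the Certificate

**Lemma 4 (Soundness).** *For every $\pi\in\Pi$ and every $\theta$, $|v(\pi,\theta)-V^\pi|\le\sqrt{CH\,L(\pi,\theta)}$.*

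*Proof.* Telescoping gives
$$v(\pi,\theta)-V^\pi=\sum_h\mathbb E_{d_h^\pi}\big[f_h-r_h^\pi-P_h^\pi f_{h+1}\big].$$
Apply Cauchy–Schwarz and $d_h^\pi\le C\mu_h$. ∎

**Lemma 5 (Estimation).** *Let $B=2A^k\sqrt N$. For a large enough absolute constant $c$, take*
$$n=\Big\lceil c\,\frac{H^2A^4B^4}{\tau^2}\Big(kN^2\log\frac{ABH}{\tau}+\log\frac{2|\Pi|HE}{\delta}\Big)\Big\rceil.$$
*Given the test policies, with probability at least $1-\delta/(2E)$, all $\pi\in\Pi$ and all $\theta$ satisfy $|\widehat L-L|\le\tau$ and $|\widehat v-v|\le\varepsilon/2$.*

*Proof.* We have $\|\Gamma_l\|\le A$ and $\|\widehat U\|_2\le\sqrt N$. Hence $|\widehat f_h|\le B$ and $|\zeta|\le3AB$.

Move each matrix by at most $\beta$ in operator norm, within the unit ball. Then $\widehat f_h$ changes by at most $(k+1)B\beta$, and $\zeta\zeta'$ by at most $12(k+1)A^2B^2\beta$. Choose $\beta$ so that the latter equals $\tau/(4H)$.

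The product at layer $h$ involves at most $2(k+1)$ matrices. These admit a $\beta$-net of size at most $(3/\beta)^{2(k+1)N^2}$. Hoeffding's inequality and a union bound over layers, policies and net points give deviation at most $\tau/(2H)$ on the nets. Passing to arbitrary $\theta$ adds at most $\tau/(2H)$. Sum over $h$.

The same argument applied to $\widehat f_1$ gives deviation at most $\tau/H\le\varepsilon/2$. ∎

### C.2 Most Policies Can Be Certified

**Lemma 6 (Leave One Out).** *Assume $(d,k,\eta)$-fading memory, and take any policies $\pi_1,\dots,\pi_N$. Let $L_i$ be the minimum of $L$ over $\theta$ when $\pi_i$ is the candidate and the others are the tests. Then*
$$\frac1N\sum_iL_i\le8H\Big(\eta^2+\frac{A^k(k+1)^2d}{N}\Big).$$

*Proof.* Fix $h\le H-k$ and let $t=h+k$. Run (2) from $F_t=(V_t^{\pi_i})_{i\le N}$. Use the resulting projections as the matrices $W_{h,l}$, and put $K_l=I-W_{h,l}$.

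Define $G_h=\mathcal T_hF_t=W_{h,h}F_h$. Projections do not increase norms, and $\mathbf P_{h-1}G_h=F_{h-1}$ when $h\ge2$. Fading memory therefore gives
$$\|G_h\|_{\mu_h}^2\le\eta^2N,\qquad\|\mathbf P_{h-1}G_h\|_{\mu_{h-1}}^2\le\eta^2N.\tag{4}$$

Let $e_i$ be the $i$-th basis vector. For candidate $i$, use
$$f_h^i=g_h^{\pi_i}-\big(\mathcal T_h(F_t-e_iV_t^{\pi_i})\big)_i.$$
After permuting coordinates, this has the form required in Section 6.2. Since $V_h^{\pi_i}=g_h^{\pi_i}+P_h^{\pi_i}\cdots P_{t-1}^{\pi_i}V_t^{\pi_i}$,
$$V_h^{\pi_i}-f_h^i=(G_h)_i+\Delta_{h,i},\qquad\Delta_{h,i}=\big((\mathbf P_h\cdots\mathbf P_{t-1}-\mathcal T_h)(e_iV_t^{\pi_i})\big)_i.\tag{5}$$

To bound $\Delta_{h,i}$, remove the projections one at a time:
$$\mathbf P_h\cdots\mathbf P_{t-1}-\mathcal T_h=\sum_{l=h}^t(\mathbf P_h\cdots\mathbf P_{l-1})\,K_l\,(\mathbf P_lW_{h,l+1}\cdots\mathbf P_{t-1}W_{h,t}),$$
where empty products are the identity. Apply the $l$-th term to $e_iV_t^{\pi_i}$, from right to left.

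- By (1), the rightmost factor produces a function with Euclidean norm at most $A^{k/2}$ at every state.
- Row $i$ of the projection $K_l$ has norm $\sqrt{(K_l)_{ii}}$.
- The leftmost factor acts on coordinate $i$ as a Markov kernel, so it does not increase the sup norm.

Thus $\|\Delta_{h,i}\|_\infty\le A^{k/2}\sum_l\sqrt{(K_l)_{ii}}$. By Cauchy–Schwarz and $\operatorname{tr}K_l\le d$,
$$\sum_i\|\Delta_{h,i}\|_\infty^2\le A^k(k+1)^2d.\tag{6}$$

For $h>H-k$, set $G_h=0$ and $\Delta_{h,i}=0$. The true value functions have zero Bellman residual. So by (5), the residual of $f^i$ at layer $h$ is
$$-(G_h)_i-\Delta_{h,i}+(\mathbf P_hG_{h+1})_i+P_h^{\pi_i}\Delta_{h+1,i}.$$
Its squared norm is at most four times the sum of the four squared norms. Sum over $i$ and $h$, and apply (4) and (6). ∎

### C.3 Proof of Theorem 4

Call an epoch *good* if the conclusion of Lemma 5 holds. All epochs are good with probability at least $1-\delta/2$.

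In a good epoch, a certified pair has $L\le3\tau$. By Lemma 4, its recorded estimate has error at most $\sqrt{3CH\tau}+\varepsilon/2=\varepsilon$. Also, every active policy with $\min_\theta L\le\tau$ is certified.

Our choices of $\eta$ and $N$ make the bound in Lemma 6 at most $\tau/4$. Condition on the active set, and draw one more policy $\pi_1$ uniformly from it. The $N$ policies are then i.i.d., and $L_i$ does not depend on the order of the tests. Hence $\mathbb EL_1\le\tau/4$, and Markov's inequality gives $\mathbb P(L_1>\tau)\le1/4$. In other words, the expected fraction of active policies with $\min_\theta L>\tau$ is at most $1/4$.

Let $X_j$ be the number of active policies after epoch $j$, multiplied by the indicator that all epochs so far were good. We have shown that $\mathbb EX_j\le\frac14\mathbb EX_{j-1}$. So $\mathbb P(X_E\ge1)\le4^{-E}|\Pi|\le\delta/2$. With probability at least $1-\delta$, every policy therefore receives an accurate estimate.

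The algorithm uses $O(EHnN)$ samples. Up to polynomial factors, $N$ is $A^k$ and $n$ is $B^4N^2=O(A^{4k}N^4)$. The total is $A^{9k}$ times a polynomial. ∎

### C.4 Proof of Theorem 2

We show that the MDP has $(SD,\,k,\,2H\sqrt S\sigma^k)$-fading memory. Theorem 4 then applies by the choice of $k$. If $k=H$, Definition 2 is vacuous and holds with $\eta=0$.

**Setup.** Append to $\xi_h$ the independent random seed used by the emission. This does not increase $\lambda_D$: use the functions whose average over the seed lies in the original subspace. Every function of $x_h$ is now a function of $(s_h,\xi_h)$. Since the reset is natural,
$$\|F\|_{\mu_h}^2\le\mathbb E_{\xi\sim\gamma_h}\sum_s\|F(s,\xi)\|_2^2.\tag{7}$$

For $h\ge2$, let $\mathcal N_h$ consist of the functions $f$ such that $f(s,\cdot)$ lies in the subspace of Definition 1 for every $s$. Its codimension is at most $SD$. Let $\mathcal N_1$ be the whole space.

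Consider one step of (2). Write $F=F_l$, $F'=F_{l-1}$, and $G(s,\cdot)=T_{l-1}[W_lF(s,\cdot)]$. Then
$$F_i'(s,\xi)=\sum_a\pi_i(a\mid s,\xi)\sum_{s'}P_{\rm end}(s'\mid s,a)\,G_i(s',\xi).\tag{8}$$

**Case 1: $\lambda_D\sqrt{S/2}\le\sigma$.** Let a bar denote the uniform average over $s$, and define
$$\operatorname{dev}(F)^2=\mathbb E_\xi\sum_s\|F(s,\xi)-\bar F(\xi)\|_2^2,\qquad\operatorname{avg}(F)^2=S\,\mathbb E_\xi\|\bar F(\xi)\|_2^2.$$
The right side of (7) equals $\operatorname{dev}(F)^2+\operatorname{avg}(F)^2$.

Every coordinate of $W_l\bar F$ and of $W_l(F(s,\cdot)-\bar F)$ lies in the subspace of Definition 1. Hence
$$\operatorname{dev}(G)\le\lambda_D\operatorname{dev}(F),\qquad\operatorname{avg}(G)\le\lambda_D\operatorname{avg}(F).$$

Fix $i$ and $\xi$. Write $g_s=G_i(s,\xi)$, $f_s=F_i'(s,\xi)$ and $w=\max_sg_s-\min_sg_s$. By (8), every $f_s$ lies between $\min_sg_s$ and $\max_sg_s$. A variable confined to an interval of length $w$ has variance at most $w^2/4$. The two extreme values of $g$ contribute at least $w^2/2$ to $\sum_s(g_s-\bar g)^2$. Therefore
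$$\sum_s(f_s-\bar f)^2\le\frac{Sw^2}{4}\le\frac S2\sum_s(g_s-\bar g)^2,\qquad(\bar f-\bar g)^2\le\sum_s(g_s-\bar g)^2.$$

Sum over $i$ and average over $\xi$. Using $\lambda_D\le\sigma$, we obtain
$$\operatorname{dev}(F')\le\sigma\operatorname{dev}(F),$$
$$\operatorname{avg}(F')\le\operatorname{avg}(G)+\sqrt S\operatorname{dev}(G)\le\sigma\operatorname{avg}(F)+\sqrt2\,\sigma\operatorname{dev}(F).$$
Both quantities start at most $\sqrt{SN}$. After $j$ steps, with $k\le j\le H-1$, their sum is at most
$$(2+\sqrt2j)\,\sigma^j\sqrt{SN}\le2H\sigma^k\sqrt{SN}.$$
Now apply (7).

**Case 2: $\lambda_D\sqrt A\le\sigma$.** By (8) and Jensen's inequality,
$$\|F'(s,\xi)\|_2^2\le\sum_a\sum_{s'}P_{\rm end}(s'\mid s,a)\,\|G(s',\xi)\|_2^2.$$
Thus $\max_s\mathbb E_\xi\|F(s,\xi)\|_2^2$ is multiplied by at most $A\lambda_D^2\le\sigma^2$ at each step. It starts at most $N$. By (7), $\|F_h\|_{\mu_h}^2\le S\sigma^{2k}N$ whenever $h\le t-k$. ∎

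### C.5 Proofs of Theorem 3 and the Corollaries

**Theorem 3.** Use the assumed subspaces in Definition 2. By the first inequality in (1),
$$\|F_{l-1}\|_{\mu_{l-1}}^2\le\sum_a\|P_{l-1}^aW_lF_l\|_{\mu_{l-1}}^2\le\sigma^2\|W_lF_l\|_{\mu_l}^2\le\sigma^2\|F_l\|_{\mu_l}^2.$$
So $(d,k,\sigma^k)$-fading memory holds, and Theorem 4 applies. As before, the case $k=H$ is vacuous. ∎

**Corollary 1.** The upper bounds follow from Theorem 2 with $D=1$.

For the lower bounds, note that an $(\varepsilon,\delta)$-learner has expected suboptimality at most $\varepsilon+\delta$. If $S\lambda^2\ge2$, apply Theorem 1 with $k=H-1$ and $\varepsilon=\delta=1/10$. The learner needs $\Omega((S/2)^{H-1})$ samples, although $\log|\Pi|=O(H\log S)$.

If $S\lambda^2<2$, take $H=k+1$, $\varepsilon=\sigma^k/5$ and $\delta=\varepsilon/10$, and let $k\to\infty$. The learner needs
$$\Omega\big((S/2)^k\big)=\Omega\big((5\varepsilon)^{-\log(S/2)/\log(1/\sigma)}\big)$$
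samples, while $H$, $\log|\Pi|$ and $\log\delta^{-1}$ are all $O(\log\varepsilon^{-1})$. ∎

**Corollary 2.** Apply Lemma 1 with $m=\lfloor\frac32\log A/\log(1/\rho)\rfloor$. Then $\lambda_D\le A^{-3/2}$ for $D=(qZ)^m$. Theorem 2 applies with $\sigma=1/A$, for which $A^k\le56AH^2\sqrt{CS}/\varepsilon$. ∎
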